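# An Optimal Reduction between Delay Distributions in Sequential Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much harder one delay distribution can make learning than another. For distributions $F$ and $G$, let $\rho(F,G)$ be the largest ratio, over all sequential decision-making problems, of the minimax regret under $F$ to that under $G$. We determine $\rho(F,G)$ up to a universal constant for every pair: it is governed by the expected times needed to collect answers to $r$ out of $m$ distinct requests. The upper bound is a black-box reduction that applies to every learner and assumes nothing about tails. As an application, if a fraction $q\le 1/2$ of the feedback arrives within $d$ episodes, the worst-case loss relative to the constant delay $d$ is $\Theta(1/q+\log^* d)$. The iterated logarithm is necessary even for subexponential delays that equal $d$ with probability $1-o(1)$.

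## 1 Introduction

Learning systems rarely see the outcome of a decision at once, and the distribution of the waiting time is seldom the one assumed at design time. A recommender built for a fixed reporting lag may be deployed where some reports come early, some come late and some are lost.

Existing theory treats one problem class at a time and summarizes the delay by a mean or a quantile. The framework of Yang et al. (2023) is an exception. It turns a multi-batched algorithm for any bandit, Markov decision process (MDP) or Markov game into an algorithm for stochastic delays. This suggests that delay distributions can be compared without reference to a particular problem, and leads to two questions:

> 1. When is one delay distribution worse than another, and by what factor?
> 2. Can an arbitrary algorithm designed for one distribution be run under another at the optimal cost?

We answer both up to universal constants. Table 1 summarizes the results.

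| Base algorithm | Previous result | This work |
|---|---|---|
| Any learner for a distribution $G$ | none for general $G$ | factor $\Theta(\Gamma(F,G))$ for every $F,G$ |
| Any learner for constant delay $d$ | factor $O(q^{-1}\log d)$ by plain repetition | worst-case factor $\Theta(q^{-1}+\log^* d)$ |
| Multi-batched, $N_b$ batches, regret $\widetilde R$ | $\widetilde R/q+O(HN_b(d+q^{-1}\log K))$, stated by Yang et al. (2023) | $O(\widetilde R/q+HN_b\,d\log^* d)$, and $\log^* d$ cannot be removed |

*Table 1: Regret under the actual delay distribution $F$, over $K$ episodes of length $H$. In the last two rows $F(d)\ge q$ and $q\le1/2$. The ratio $\Gamma$ is defined in Section 3.*

**Our Contributions.**

- **A complete invariant.** The *quorum times* of two distributions determine $\rho(F,G)$ up to a constant (Theorem 1). The lower bound holds for all learners, and it survives any additive allowance that depends only on $F$, $G$ and $H$.
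- **An optimal reduction.** We simulate i.i.d. delays from $G$ exactly in an environment with delays from $F$. The regret guarantee holds instance by instance.
- **Explicit bounds.** A pointwise comparison of distribution functions gives $\rho$ up to an iterated logarithm, and this gap is tight (Theorems 2 and 3). For constant delays and multi-batched algorithms, a round-robin rule suffices (Theorem 4).

### 1.1 Related Works

**Learning with delayed feedback.** Weinberger and Ordentlich (2002) and Joulani et al. (2013) give black-box reductions from delayed to immediate feedback. Lancewicki et al. (2021) prove quantile bounds for multi-armed bandits, and Howson et al. (2023) study tabular MDPs. Recent work treats linear bandits (Schlisselberg et al., 2026), games (Esposito et al., 2026) and externally imposed batches (Qiao and Wu, 2026). The closest work is Yang et al. (2023), whose base algorithm must be multi-batched and designed for immediate feedback. To our knowledge, two arbitrary delay distributions have not previously been compared over all problems. The question is modeled on the comparison of experiments of Blackwell (1953).

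**Replication.** Resending slow tasks is standard in parallel computing (Wang et al., 2015; Aktas and Soljanin, 2019). Letting the number of copies grow as a tower gives $\log^*$ bounds for load balancing and lossy message delivery (Lenzen and Wattenhofer, 2011). Iterated logarithms also arise in broadcast with erasures (Grossman et al., 2018) and in lower bounds for noisy parallel queries (Goyal and Saks, 2010). Lemmas 1(d) and 6 adapt this known tower argument.

**Other tools.** Our hard instances use the secret sharing of Shamir (1979). Lemma 2 conditions on success and divides the relative entropy among coordinates, an idea from parallel repetition (Raz, 1998).

## 2 Preliminary

**Notations.** Let $[n]=\{1,\dots,n\}$. Asymptotic notation hides only universal constants. Put $\theta_0=1$, $\theta_{i+1}=2^{\theta_i}$ and $\log^*x=\min\{i\ge1:\theta_i\ge x\}$. For $x\ge1$,
$$\log^*(x^2)\le 2\log^*x,\qquad \log^*x\le2\sqrt x. \tag{1}$$

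**Sequential decision making.** A *model* $M$ assigns to each policy $\pi$ a distribution over trajectories and a gap $\Delta_M(\pi)\in[0,H]$. A *problem* is a known class $\mathcal M$ of models. In episode $k$ the learner executes a policy $\pi_k$, which generates a fresh trajectory. The gap may be the suboptimality in a bandit or MDP, the duality gap in a zero-sum game, or the positive part of an equilibrium gap in a general-sum game.

**Delayed feedback.** Delays $D_k\in\{1,2,\dots,\infty\}$ are i.i.d. and independent of everything else. The trajectory of episode $k$ is revealed, with its index, at the end of episode $k+D_k-1$. Thus $D_k=1$ means immediate feedback, and $D_k=\tau_k+1$ in the notation of Yang et al. (2023).

We identify a delay distribution with $F(t)=\Pr(D\le t)$ and assume only that $\Pr(D<\infty)>0$. The constant delay $d$ is denoted by $\delta_d$. For a learner $\mathcal A$, define
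$$\mathrm{Reg}_F(\mathcal A,M,K)=\mathbb E\sum_{k=1}^K\Delta_M(\pi_k),\qquad \mathrm{Reg}^\star_F(\mathcal M,K)=\inf_{\mathcal A}\sup_{M\in\mathcal M}\mathrm{Reg}_F(\mathcal A,M,K).$$

**Definition 1.** $\rho(F,G)$ is the smallest $\lambda$ such that $\mathrm{Reg}^\star_F(\mathcal M,K)\le\lambda\,\mathrm{Reg}^\star_G(\mathcal M,K)$ for all $\mathcal M$ and $K$.

## 3 Quorum Times

Consider the following task, which involves no learning. There are $m$ *requests*. At each step, an adaptive and possibly randomized strategy sends a copy of one request or idles. A copy sent at step $t$ returns at the end of step $t+D-1$, where $D\sim F$ is drawn afresh. A request is *answered* once one of its copies has returned.

**Definition 2.** For $1\le r\le m$, the *quorum time* $T_F(m,r)$ is the infimum, over strategies, of the expected number of steps until at least $r$ requests are answered. We write $w_F=T_F(1,1)$ and
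$$\Gamma(F,G)=\max\Big\{1,\ \sup_{1\le r\le m}\frac{T_F(m,r)}{T_G(m,r)}\Big\}.$$

For example, $T_{\delta_d}(m,r)=r+d-1$. The value $w_F$ is attained by sending a copy at every step.

**Lemma 1.**

(a) $\max\{r,w_F\}\le T_F(m,r)\le T_F(r,r)\le r\,w_F$.

(b) If $t\ge2T_F(m,r)$ is an integer, then $tF(t)\ge r/2$.

(c) If $F(d)\ge q>0$, then $w_F\le d+1/q$, and $T_F(m,r)\le d+r/q$ for all sufficiently large $m$.

(d) If $F(d)\ge q>0$, then $T_F(r,r)\le 8r/q+2d\log^*r\le12r/q+4d\log^*d$.

In particular, $\Gamma(F,G)\le w_F<\infty$.

An optimal strategy may coordinate the requests in a complicated way. Our main tool replaces it by a fixed rule for a single request. A *schedule* is a set $J\subseteq[T]$ of steps at which one request is sent, as long as it is unanswered. With $D_j$ i.i.d. from $F$, its answer time and number of copies are
$$X_J=\min_{j\in J}(j+D_j-1),\qquad U_J=|\{j\in J:j\le X_J\}|.$$

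**Lemma 2 (Decoupling).** Suppose some strategy leaves at most $u$ of $m$ requests unanswered after $T$ steps, with probability at least $1/2$. Then there is a schedule $J\subseteq[T]$ with
$$\mathbb E\,U_J\le\frac{7T}{m},\qquad \Pr(X_J>T)\le\frac{7(u+1)}{m}.$$

The strategy may fail half of the time, yet the schedule's failure probability can be as small as $7/m$. Both lemmas are proved in Appendix A.

## 4 A Reduction between Delay Distributions

Let $\mathcal A$ be a learner designed for $G$, and suppose the actual delays follow $F$. We treat each episode of $\mathcal A$ as a request. Sending a copy of the request means executing its policy.

One could draw each simulated delay in advance and wait whenever feedback is due. This would waste the copies that happen to return early. We instead resend each request by a fixed plan, and choose its simulated delay after seeing how quickly it was answered.

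The simulation runs in rounds, one per episode of $\mathcal A$. Request $j$ has *age* $k-j+1$ in round $k$. A *plan* has three parts:

- an integer $L\ge1$, the number of padding episodes per round;
- integers $c_a\ge0$, the number of copies sent at age $a$ if the request is still pending;
- the distribution of an independent *alarm* age $Z\in\{1,2,\dots,\infty\}$.

A copy sent at age $a$ with delay $D$ is *credited* at age $a+\lceil D/L\rceil-1$. Assign a delay in advance to every planned copy, and let $X$ be the smallest credit age. The request is resolved at age $\min(X,Z)$.

The plan is *valid* if $\Pr(\min(X,Z)\le t)\ge G(t)$ for all $t$. In that case the quantile coupling turns $\min(X,Z)$ and an independent coin into a variable $Y\ge\min(X,Z)$ whose distribution is exactly $G$.

**Algorithm 1: Simulating delays from $G$ under delays from $F$**

*Require:* a learner $\mathcal A$ and a valid plan. For rounds $k=1,2,\dots$, until $K$ real episodes have been played:

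1. Obtain $\pi_k$ from $\mathcal A$, mark request $k$ as pending, and draw its alarm $Z_k$.
2. For each pending request $j$, execute $\pi_j$ exactly $c_{k-j+1}$ times.
3. Execute $\pi_k$ another $L$ times, and discard this feedback.
4. For each pending request $j$:
   - If a copy is credited at the current age, store its trajectory, taking the earliest copy if there are several.
   - Otherwise, if the age equals $Z_j$, execute $\pi_j$ repeatedly until one of these new executions returns, and store its trajectory.
   - If a trajectory was stored, mark $j$ as resolved and draw $Y_j$.
5. Give $\mathcal A$ the stored trajectory of every $j$ with $j+Y_j-1=k$.

**Theorem 1.** For all delay distributions $F$ and $G$,
$$\Gamma(F,G)\le\rho(F,G)\le1000\,\Gamma(F,G).$$
More precisely:

(a) There is a valid plan, depending only on $F$ and $G$, with which Algorithm 1 turns every learner $\mathcal A$ into a learner $\mathcal A'$ satisfying
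$$\mathrm{Reg}_F(\mathcal A',M,K)\le1000\,\Gamma(F,G)\,\mathrm{Reg}_G(\mathcal A,M,K)\quad\text{for all }M,K.$$

(b) For all $0\le\lambda<\Gamma(F,G)$ and $C_0\ge0$, there are a finite class $\mathcal M$ of two-step MDPs and a number $K$ such that $\mathrm{Reg}^\star_F(\mathcal M,K)>\lambda\,\mathrm{Reg}^\star_G(\mathcal M,K)+C_0$.

The proof is in Appendix B. The main difficulty in (a) is to match $G$ at all time scales without paying for each scale separately. Below the median of $G$, one burst of $O(\Gamma)$ copies serves all scales at once. Above the median, Lemma 2 supplies one schedule per dyadic scale, and a request reaches the later scales with geometrically decreasing probability. The alarm covers the remaining rare events.

## 5 Explicit Bounds

All results in this section are proved in Appendix C.

### 5.1 General Distributions

Let $\kappa(F,G)$ be the smallest positive integer $c$ such that
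$$c\,F(ct)\ge G(t)\quad\text{for every }t\text{ with }tG(t)\ge1.$$

**Theorem 2.** If $d=\min\{t:G(t)\ge1/2\}$ is finite, then
$$\kappa(F,G)/24\le\rho(F,G)\le O\big(\kappa(F,G)\log^*d\big).$$

**Corollary 1.** With $d$ as above, $\rho(F,G)=O(\log^*d)$ in each of the following cases:

(a) $F(t)\ge\min\{G(t),1/2\}$ for all $t$;

(b) $F$ is a mean-preserving spread of $G$.

Thus the slower half of the feedback can be lost entirely, or arbitrary jitter can be added, at a cost of $O(\log^*d)$ in every problem.

### 5.2 Constant Delays

Removing jitter can be much more expensive than adding it.

**Corollary 2.** $\rho(\delta_d,G)=\Theta(1+d/w_G)$. For geometric $G$ with mean $d$, this is $\Theta(\sqrt d)$.

Adding jitter is nevertheless not free. Let $\ell=\lfloor(\log^*d)/4\rfloor$. Let $F_d$ be the distribution that equals $(\ell+1)d$ with probability $e^{-\ell}$ and equals $d$ otherwise. Its mean is $(1+o(1))d$, and $\mathbb E\,e^{D/d}\le2e$.

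**Theorem 3.** For all $d\ge1$ and $0<q\le1/2$,
$$\sup_{F:\,F(d)\ge q}\rho(F,\delta_d)=\Theta\Big(\frac1q+\log^*d\Big).$$
Moreover, $\rho(F_d,\delta_d)=\Theta(\log^*d)$ as $d\to\infty$.

Since $\kappa(F_d,\delta_d)\le2$ for large $d$, the factor $\log^*d$ in Theorem 2 is necessary.

### 5.3 Unknown Delays and Multi-batched Algorithms

Algorithm 1 uses knowledge of $F$. When the base learner announces its policies in blocks, a simpler rule is enough.

**Algorithm 2: Round robin on a block of $n$ policies**

1. Place the $n$ policies on a circle in uniformly random order.
2. In each episode, execute the next policy on the circle for which no feedback from this block has returned.
3. When all $n$ have feedback, output the first trajectory returned for each.

A learner for $\delta_d$ can announce $d$ policies at a time. A *multi-batched* algorithm (Yang et al., 2023) fixes a policy sequence at the start of each batch and runs it cyclically until a stopping criterion holds. For such an algorithm, we apply Algorithm 2 to the next $n$ entries of the sequence. We pass on the trajectories in order and discard any that remain when the batch stops.

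**Theorem 4.**

(a) Without knowledge of $F$, Algorithm 2 with $n=d$ runs any learner for $\delta_d$ under $F$ and multiplies its expected regret by $O(\rho(F,\delta_d))$.

(b) Suppose a multi-batched algorithm uses at most $N_b$ batches and has expected regret $\widetilde R$ over $K$ episodes with immediate feedback. If $F(d)\ge q$, then Algorithm 2 with $n=\lceil qd\log^*d\rceil$ has expected regret
$$O\big(\widetilde R/q+HN_b\,d\log^*d\big).$$

(c) For all large $d$ and all $N\ge1$, there is a problem with $H=2$ on which a multi-batched algorithm uses $N+1$ batches and surely has regret at most $Nd$. Under $F_d$, its minimax regret over $K=Nd(d+2)$ episodes is $\Omega(Nd\log^*d)$.

Part (c) shows that the quantile bound in Theorem 1 of Yang et al. (2023) cannot hold in its stated generality, for their algorithm or any other. With $N=1$, $q=1/2$ and failure probability $1/K$, that bound would give expected regret $O(d)$. Its proof counts returned observations, whereas a batch of distinct policies may need one observation from each. The example does not contradict their subexponential bound, which has a logarithmic factor.

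## 6 Conclusion and Future Work

Quorum times determine, up to a constant, the worst-case cost of replacing one delay distribution by another, and one black-box reduction attains this cost. The $\log^*$ lower bound matters only for astronomically large delays. Its role is to show that $\kappa$ cannot replace quorum times in a constant-factor characterization.

Our comparison concerns expected regret and is worst-case over problems, so a particular class such as tabular MDPs may have a smaller ratio. We also leave open whether the guarantee of Theorem 1(a) can be attained for general $G$ without knowing $F$.

## A Proofs for Quorum Times

### A.1 Proof of Lemma 1

(a) At least $r$ copies must be sent, and at least one must return. For the upper bounds, ignore all but $r$ requests and handle these one after another.

(b) If a strategy has expected duration $T'$, Markov's inequality shows that at least $r$ copies return by step $t$ with probability at least $1-T'/t$. The expected number of returns by then is at most $tF(t)$. Let $T'$ decrease to $T_F(m,r)$.

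(c) Suppose first that there are infinitely many requests, and send a new one at each step. The $r$-th copy with delay at most $d$ is sent at expected time at most $r/q$. So the duration $\sigma$ satisfies $\mathbb E\sigma\le r/q+d-1$. For $r=1$ the requests need not be distinct, which bounds $w_F$. With $m$ requests, switch to the strategy of (a) if $\sigma>m$. This adds at most $rw_F\Pr(\sigma>m)$, which is at most $1$ for large $m$.

(d) In phase $i=0,1,\dots$, send $2\theta_i\lceil1/q\rceil$ copies of each unanswered request, and then idle for $d$ steps. A request survives phase $i$ with probability at most $e^{-2\theta_i}\le\theta_{i+1}^{-2}$. Since $\sum_{i\ge1}1/\theta_i\le1$, the expected number of copies is at most
$$2r\lceil1/q\rceil\Big(1+\sum_{i\ge1}1/\theta_i\Big)\le 8r/q.$$
A phase $i\ge\log^*r$ takes place with probability at most $r/\theta_i^2\le1/\theta_i$. The expected number of phases is therefore at most $\log^*r+1\le2\log^*r$, which proves the first inequality.

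For the second, (1) gives $d\log^*r\le2d\log^*d$ if $r\le d^2$, and $d\log^*r\le2r$ otherwise. ∎

### A.2 Proof of Lemma 2

Fix the strategy's coins so that the success event $E$ still has probability at least $1/2$. For $t\in[T]$ and $i\in[m]$, let $B_{t,i}$ be the set of sending times of the copies of request $i$ that return at the end of step $t$. List these entries in lexicographic order of $(t,i)$, and let $P$ be the law of this finite transcript.

Given the earlier entries, $P$ generates $B_{t,i}$ as follows. Each outstanding copy of $i$, sent at step $j$, returns independently with probability
$$\Pr(D=t-j+1\mid D\ge t-j+1),$$
interpreted as $1$ when the conditioning event is null. Call this the *true rule*.

**Step 1: hybrid laws.** Let $Q=P(\cdot\mid E)$. Define $Q_i$ by generating the entries in order. Entries of request $i$ follow the true rule. All other entries follow their conditional law under $Q$, or the true rule if the history has $Q$-probability zero.

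The chain rule writes $\mathrm{KL}(Q\|P)$ as a sum with one term per entry. The terms belonging to request $i$ sum to $\mathrm{KL}(Q\|Q_i)$. Hence
$$\sum_{i=1}^m\mathrm{KL}(Q\|Q_i)=\mathrm{KL}(Q\|P)\le\ln2.$$

**Step 2: a good request.** Define
$$f_i=\frac{\mathbb 1\{i\text{ is unanswered after step }T\}}{u+1}+\frac{\#\{\text{copies of }i\text{ sent while it is unanswered}\}}{T}.$$
Then $0\le f_i\le2$ everywhere, and $\sum_if_i\le2$ on $E$. For every transcript $y$,
$$Q_i(y)\le2Q(y)+2\big(\sqrt{Q_i(y)}-\sqrt{Q(y)}\big)^2.$$
Using the standard bound $\sum_y(\sqrt{Q_i(y)}-\sqrt{Q(y)})^2\le\mathrm{KL}(Q\|Q_i)$, we obtain
$$\sum_i\mathbb E_{Q_i}f_i\le2\,\mathbb E_Q\sum_if_i+4\sum_i\mathrm{KL}(Q\|Q_i)\le4+4\ln2<7.$$
Choose $i$ with $\mathbb E_{Q_i}f_i\le7/m$.

**Step 3: a fixed schedule.** The law $Q_i$ can be sampled from i.i.d. delays $D_1,\dots,D_T\sim F$ and an independent seed. The delay $D_j$ is used if request $i$ is sent at step $j$, and the seed generates the entries of the other requests. Fix a seed for which the conditional mean of $f_i$ is at most $7/m$.

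Until a copy of $i$ returns, the transcript now follows one deterministic path, on which every $B_{t,i}$ is empty. Let $J\subseteq[T]$ be the set of steps at which $i$ is sent along that path. Then
$$f_i=\frac{\mathbb 1\{X_J>T\}}{u+1}+\frac{U_J}{T},$$
and both claims follow. ∎

## B Proof of Theorem 1

Define the *cost* of a plan as
$$L+\sum_{a\ge1}c_a\Pr(\min(X,Z)\ge a)+w_F\Pr(Z<X).$$
Part (a) follows from Lemmas 3 and 4.

### B.1 Correctness of the Simulation

**Lemma 3.** With a valid plan of cost $C$, Algorithm 1 satisfies $\mathrm{Reg}_F(\mathcal A',M,K)\le C\,\mathrm{Reg}_G(\mathcal A,M,K)$.

*Proof.* A copy with delay $D$ is followed by at least $L\lceil D/L\rceil\ge D$ padding episodes before it is credited. It has therefore returned by then, so step 4 can be implemented.

For each request $k$, draw in advance a packet $\omega_k$. It contains the delays of all potential executions of $\pi_k$, the alarm, and the coin used for $Y_k$. The packets are i.i.d. Each real episode uses a delay that has not been examined before, so the real delays are i.i.d. from $F$.

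Three quantities are functions of $\omega_k$ alone: the simulated delay $Y_k$, the index of the stored execution, and the total number $W_k$ of executions of $\pi_k$ if the simulation is never stopped. We have $Y_k\sim G$ and $\mathbb EW_k=C$. Because delays are independent of trajectories, the stored trajectory has the correct law for $\pi_k$, independently of $Y_k$. Thus $\mathcal A$ sees exactly an interaction with $M$ under $G$.

The policy $\pi_k$ is independent of $\omega_k$. The first $K$ real episodes lie within the first $K$ rounds, and gaps are nonnegative. Hence
$$\mathrm{Reg}_F(\mathcal A',M,K)\le\sum_{k=1}^K\mathbb E[W_k\Delta_M(\pi_k)]=C\,\mathrm{Reg}_G(\mathcal A,M,K).\qquad∎$$

### B.2 Construction of the Plan

**Lemma 4.** Let $R=\lceil\Gamma(F,G)\rceil\le2\Gamma(F,G)$. There is a valid plan of cost at most $458R$.

*Proof.* Let $L=40R$ and $t_0=\min\{t:tG(t)\ge1\}$. By Lemma 1(c), $w_G\le2t_0$. Together with the minimality of $t_0$, this gives
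$$w_F\le2Rt_0,\qquad G(t_0-1)\le2/t_0. \tag{2}$$

**Step 1: bursts.** Fix $t\ge t_0$ and let $r=\lceil tG(t)\rceil\le2tG(t)$. For large $m$, Lemma 1(c) gives $T_G(m,r)\le3t$, so $T_F(m,r)\le3Rt$. Lemma 1(b) then gives $6Rt\,F(6Rt)\ge tG(t)/2$. In particular,
$$12R\,F(12Rt)\ge G(t)\qquad(t\ge t_0). \tag{3}$$

A *burst* consists of $96R$ copies sent at one age. For $t\ge t_0$, the probability that none is credited within $t$ ages, counting the sending age, is
$$(1-F(Lt))^{96R}\le e^{-8G(t)}. \tag{4}$$

Let $s_0=\min\{t\ge t_0:G(t)>1/2\}$. The plan begins with a burst at age $1$. Since $e^{-8g}\le1-g$ for $g\in[0,1/2]$,
$$\Pr(X>t)\le1-G(t)\qquad(t_0\le t<s_0). \tag{5}$$
If $s_0=\infty$, the plan sends no other copies and we go to Step 4.

**Step 2: one schedule per scale.** For $j\ge1$, put
$$s_j=2^js_0,\qquad \varepsilon_j=1-G(s_j)<1/2,\qquad u_j=\lfloor2\varepsilon_js_j\rfloor<s_j.$$
Under $G$, send each of $s_j$ requests once and then idle for $s_j$ steps. By Markov's inequality, at most $u_j$ of these copies are still outstanding with probability at least $1/2$. Repeating until success shows that $T_G(s_j,s_j-u_j)\le4s_j$.

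Consequently, some strategy under $F$ completes the same task in expected time at most $5Rs_j$. It finishes within $T_j=10Rs_j$ steps with probability at least $1/2$. Lemma 2 gives $J_j\subseteq[T_j]$ with
$$\mathbb E\,U_{J_j}\le70R,\qquad\Pr(X_{J_j}>T_j)\le14\varepsilon_j+7/s_j. \tag{6}$$

**Step 3: joining the scales.** Partition the ages into the windows $I_1=[s_0]$ and $I_j=\{s_{j-2}+1,\dots,s_{j-1}\}$ for $j\ge2$. Then $|I_j|\ge s_0$ and $L|I_j|\ge Ls_j/4=T_j$.

Stage $j$ sends a burst at the first age of $I_j$; for $j=1$ this is the burst of Step 1. For each $i\in J_j$, it also sends one copy at the $\lceil i/L\rceil$-th age of $I_j$. We have
$$\lceil i/L\rceil+\lceil D/L\rceil-1\le\lceil(i+D-1)/L\rceil.$$
So if $X_{J_j}\le T_j$, a copy is credited by the $\lceil X_{J_j}/L\rceil$-th age of $I_j$. In all cases the stage sends at most $96R+U_{J_j}+L$ copies, and this bound has mean at most $206R$.

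Let $E_j$ be the event that no planned copy of stage $j$ has its credit age in $I_j$. Different stages use disjoint sets of delays, so these events are independent. By (4) with $t=s_0$, the burst fails with probability at most $e^{-4}<1/28$. Combining this with (6),
$$\Pr(E_j)\le\frac{14\varepsilon_j+7/s_j}{28}\le\max\{\varepsilon_j,1/s_j\}\le\frac12.$$

Stage $j$ is reached only on $E_1\cap\dots\cap E_{j-1}$, which is independent of its own delays. The expected total number of copies is therefore at most $206R\sum_{j\ge1}2^{1-j}=412R$. Moreover, for $s_{j-1}\le t<s_j$,
$$\Pr(X>t)\le\Pr(E_j)\le\max\{1-G(t),1/t_0\}. \tag{7}$$

**Step 4: the alarm.** Let $t_1$ be the first age $t\ge1$ with $\Pr(X>t)\le1/t_0$, or $\infty$ if there is none. Set $Z=1$ with probability $G(t_0-1)$, and $Z=t_1$ otherwise. Validity follows from three cases.

- If $t<t_0$, then $\Pr(Z\le t)\ge G(t_0-1)\ge G(t)$.
- If $t_0\le t<t_1$, then $\Pr(X>t)>1/t_0$, so (5) and (7) give $\Pr(X>t)\le1-G(t)$.
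- If $t\ge t_1$, then $Z\le t$ surely.

By (2), $w_F\Pr(Z<X)\le2Rt_0\,(2/t_0+1/t_0)=6R$. The cost is at most $40R+412R+6R=458R$. ∎

### B.3 The Lower Bound

For a prime $p>m$, define the problem $\mathrm{Lock}(m,r,N,p)$ as follows. A model consists of polynomials $g_1,\dots,g_N$ of degree less than $r$ over $\mathbb F_p$. Its *keys* are $z_0=0$ and $z_v=g_v(0)$. The first action of an episode is a triple $(v,x,y)\in[N+1]\times[m]\times\mathbb F_p$.

- The next state is $g_v(x)$ if $v\le N$ and $y=z_{v-1}$. Otherwise it is $\bot$.
- The reward is $1$ if $v=N+1$ and $y=z_N$. Otherwise it is $0$.

The second step gives no reward or information. The expected regret is the expected number of episodes without reward.

**Lemma 5.** For every $F$ and $K$,
$$\frac{N\,T_F(m,r)}{1+Nrw_F/K}-\frac{K^2}{p}\le\mathrm{Reg}_F^\star(\mathrm{Lock}(m,r,N,p),K)\le N\,T_F(m,r).$$

*Proof.* For the upper bound, suppose $z_{v-1}$ is known. Treat the action $(v,x,z_{v-1})$ as request $x$, and run a nearly optimal quorum strategy. Interpolation then gives $z_v$. After $N$ such runs, every episode earns the reward.

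For the lower bound, draw the polynomials independently and uniformly. We may assume that the learner samples its own actions. Consider an *ideal* environment in which lock $0$ is open from the start, and lock $v$ opens once $r$ distinct evaluations of $g_v$ have returned. In this environment, an action $(v,x,y)$ executed before lock $v-1$ opens always yields $\bot$ and no reward. Other actions behave as in the real model. Let $\sigma_v$ be the episode at whose end lock $v$ opens, with $\sigma_0=0$.

While lock $v$ is closed, the learner's view depends on $g_v$ only through fewer than $r$ evaluations at nonzero points. Hence $z_v$ is uniform given that view. Each episode therefore uses the correct key of a closed lock with probability at most $1/p$. The real and ideal interactions agree unless this happens. The Bayes regret is thus at least
$$\mathbb E\min(K,\sigma_N)-K^2/p, \tag{8}$$
where the expectation refers to the ideal environment.

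After episode $K$, extend the learner by a strategy that opens the remaining locks in expected time at most $Nrw_F$. Condition on the polynomials and on the history up to $\sigma_{v-1}$. The subsequent play is a randomized quorum strategy: actions $(v,x,z_{v-1})$ are copies of request $x$, other episodes are idle steps, and all other delays serve as coins. So $\mathbb E[\sigma_v-\sigma_{v-1}]\ge T_F(m,r)$. Summing over $v$,
$$N\,T_F(m,r)\le\mathbb E\min(K,\sigma_N)+Nrw_F\Pr(\sigma_N>K)\le\Big(1+\frac{Nrw_F}{K}\Big)\mathbb E\min(K,\sigma_N).$$
Substituting into (8) completes the proof. ∎

*Proof of Theorem 1(b).* Suppose $\lambda<T_F(m,r)/T_G(m,r)$ for some $m$ and $r$. Apply the lower bound of Lemma 5 to $F$ and the upper bound to $G$. Then choose $N$, $K$ and $p$ sufficiently large, in that order.

Otherwise $\lambda<1$. Take $N=1$, $m=r=K$ and $p>K^2$. Then $\sigma_1\ge K$, so (8) gives $\mathrm{Reg}_F^\star\ge K-1$, while $\mathrm{Reg}_G^\star\le K$. Choose $K$ large. ∎

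## C Proofs of the Explicit Bounds

### C.1 Proof of Theorem 2 and the Corollaries

Write $\kappa=\kappa(F,G)$. By (3) and Theorem 1, $\kappa\le24\Gamma(F,G)\le24\rho(F,G)$.

For the upper bound, fix $m$ and $r$, and put $T=T_G(m,r)\ge r$.

Suppose first that $r\le d^2$, and let $t=2\lceil2T\rceil\le6T$. Lemma 1(b), applied at $t/2$, gives $tG(t)\ge r\ge1$. Hence $F(\kappa t)\ge r/(\kappa t)$. By Lemma 1(a,d) and (1),
$$T_F(m,r)\le8\kappa t+2\kappa t\log^*r\le120\,\kappa T\log^*d.$$

Suppose next that $r>d^2$. Since $2d\,G(2d)\ge1$, we have $F(2\kappa d)\ge1/(2\kappa)$. The same bounds give
$$T_F(m,r)\le16\kappa r+4\kappa d\log^*r\le24\kappa r\le24\kappa T.$$
Thus $\Gamma(F,G)\le120\kappa\log^*d$, and Theorem 1 applies. ∎

*Proof of Corollary 1.* It suffices to show that $2F(2t)\ge G(t)$ for all $t$. This is immediate in case (a). In case (b), note that $\sum_{s\le2t}F(s)=\mathbb E(2t+1-D)_+$ is the mean of a convex function of $D$. Therefore
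$$2tF(2t)\ge\sum_{s\le2t}F(s)\ge\sum_{s\le2t}G(s)\ge tG(t).\qquad∎$$

*Proof of Corollary 2.* By Lemma 1(a), $(r+d-1)/T_G(m,r)\le1+d/w_G$. The choice $m=r=1$ gives the ratio $d/w_G$. For geometric delays, $w_G=\sum_{t\ge0}(1-1/d)^{t(t+1)/2}=\Theta(\sqrt d)$. ∎

### C.2 Proof of Theorem 3

**Lemma 6.** If $\ell=\lfloor(\log^*d)/4\rfloor\ge8$, then $T_{F_d}(d,d)\ge\ell d/2$.

*Proof.* Call a copy *slow* if its delay is $(\ell+1)d$. Call a request *alive* if all its copies so far are slow. A request that is alive after $\ell d$ steps is unanswered. Split these steps into $\ell$ windows of length $d$.

Let $x_0=\ell$ and $x_{i+1}=2^{2^{x_i}}$. Then $x_\ell\le\theta_{3\ell}$ and $d>\theta_{4\ell-1}\ge\theta_{3\ell}^2$, so $d/x_\ell\ge\theta_{3\ell}\ge8\ell$.

Suppose at least $d/x_i$ requests are alive after window $i$; this holds for $i=0$. Condition on the strategy's coins and on the delays of all copies sent so far. Every delay is at least $d$, so this determines which requests are sent in window $i+1$.

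At least $d/(2x_i)$ alive requests receive at most $2x_i$ copies in that window. Each stays alive independently, with probability at least $e^{-2\ell x_i}\ge e^{-2x_i^2}$. Since $4xe^{2x^2}\le2^{2^x}$ for $x\ge8$, the expected number of survivors is at least $2d/x_{i+1}$. By the Chernoff bound, fewer than $d/x_{i+1}$ survive with probability at most
$$e^{-d/(4x_{i+1})}\le e^{-2\ell}\le\frac1{2\ell}.$$
A union bound shows that some request is alive after all $\ell$ windows with probability at least $1/2$. ∎

We now prove the theorem, using Theorem 1 to pass between $\Gamma$ and $\rho$. If $F(d)\ge q$, Lemma 1(a,d) gives
$$\frac{T_F(m,r)}{r+d-1}\le\frac{12}q+4\log^*d.$$
This proves both upper bounds, since $F_d(d)\ge1/2$ for large $d$.

Let $F$ equal $d$ with probability $q$ and $\infty$ otherwise. Lemma 1(b), with $t=\lceil2T_F(d,d)\rceil\le3T_F(d,d)$, gives $T_F(d,d)\ge d/(6q)$. Hence $\Gamma(F,\delta_d)\ge1/(12q)$.

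If $\log^*d\ge32$, Lemma 6 gives $\Gamma(F_d,\delta_d)\ge\ell/4$. If $\log^*d<32$, the bound $\rho\ge1$ accounts for the term $\log^*d$. ∎

### C.3 Proof of Theorem 4

**Lemma 7.** For every $F$ and $n$, the expected duration $S_n$ of Algorithm 2 is $O(T_F(n,n))$.

*Proof.* An unanswered request is sent at least once in every $n$ consecutive steps, so its expected answer time is at most $nw_F$. Thus $S_n\le n^2w_F$, which settles the case $n<14$.

Let $n\ge14$ and $T=\lceil3T_F(n,n)\rceil$. Markov's inequality and Lemma 2 with $u=0$ give $J\subseteq[T]$ with $\mathbb EU_J\le7T/n$ and $\Pr(X_J>T)\le7/n$.

For the analysis only, cut the run into epochs of $T$ phases each. A phase $j\notin J$ is one step. A phase $j\in J$ lasts until every request has either been sent in that phase or been answered. Such a phase sends each request at most once. Until the run ends, every phase contains at least one step.

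In each epoch, assign an independent delay $D_{i,j}$ to the potential copy of request $i$ in phase $j\in J$. Define $X_J^i$ and $U_J^i$ from these delays. A copy sent in phase $j$ returns by the end of phase $j+D_{i,j}-1$. So request $i$ is answered by the end of phase $X_J^i$ whenever $X_J^i\le T$. It is therefore sent in at most $U_J^i$ of the phases in $J$.

Given the past, an epoch thus has expected length at most $T+n\cdot7T/n=8T$, and each request survives it with probability at most $7/n$. For $h\ge1$, epoch $h+1$ begins with probability at most $n(7/n)^h\le7\cdot2^{1-h}$. Hence $S_n\le15\cdot8T$. ∎

The initial order is uniformly random, and the rule depends only on the delays. So each policy of a block is executed $S_n/n$ times in expectation, conditionally on the past. The output trajectories have the correct joint law, because they are selected by their delays alone.

**Part (a).** Under $\delta_d$, the policies in a block of $d$ episodes depend only on feedback from earlier blocks. Use Algorithm 2 on every block except the last, whose policies are executed once each. Release each trajectory to the learner at its due time. The simulation is exact, and the regret is multiplied by at most
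$$S_d/d=O(T_F(d,d)/d)=O(\rho(F,\delta_d)).$$

**Part (b).** Run the simulation until $K$ trajectories have been passed on. This takes at least $K$ real episodes, and these trajectories form a run of the base algorithm with immediate feedback. Only the last block of each batch contains unused policies, and it contains at most $n-1$ of them. The expected regret is therefore at most
$$\frac{S_n}{n}\big(\widetilde R+HN_b(n-1)\big).$$
For $n=\lceil qd\log^*d\rceil$, Lemmas 1(d) and 7 give $S_n/n=O(1/q)$. Also $n-1\le qd\log^*d$, and the claim follows.

**Part (c).** Take $\mathrm{Lock}(d,d,N,p)$ with $p>K^2$. With immediate feedback, batch $v\le N$ executes $(v,x,z_{v-1})$ for $x=1,\dots,d$ and computes $z_v$. The final batch earns the reward in every episode, so the regret is at most $Nd$.

Under $F_d$, Lemma 1(c) gives $w_{F_d}\le d+2$, so $Ndw_{F_d}\le K$. By Lemmas 5 and 6, the minimax regret is at least $N\ell d/4-1=\Omega(Nd\log^*d)$. ∎
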